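# Random Unitaries, State Tomography and Purity Measurement on a Rectangular Qubit Lattice from a Single Global Drive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many quantum simulators read out their qubits one by one but drive them all at once. We show that, on a rectangular lattice, this restriction need not increase the number of measurements required to characterize the state. We consider a large, noiseless $N$-qubit chain or rectangle with open boundaries and an always-on nearest-neighbor coupling that is anisotropic with nonzero trace, such as the XY or Ising coupling. The qubits may be exactly identical. We prove that switching a uniform drive at random for a time polynomial in $N$ and $k$ generates an approximate $k$-design for the unitaries that respect the lattice symmetries, for $k$ up to an exponential in the longer side. This gives tomography with total variance $(1+o(1))4^N/N_{\rm tot}$ from $N_{\rm tot}$ measurements, and the purity to any fixed additive error from $O(2^{N/2})$ measurements. Both rates are optimal even among arbitrary single-copy measurements. On a square lattice, exactly one real parameter of the state is missed, and no global waveform can detect it.

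## I. Introduction

Superconducting lattices and atom arrays realize interacting spin models with site-resolved readout [1, 2]. Randomized measurements can extract the purity, fidelities, or the full density matrix of the states they prepare [3–5]. The random unitaries, however, are usually generated by controlling each qubit separately.

Yanay and Tahan [6] analyzed tomography and purity measurement using one simple rotation per qubit. They found a tomography variance of $5^N/N_{\rm tot}$, short of the $4^N/N_{\rm tot}$ suggested by counting parameters, and estimated a purity variance of $7^N/N_{\rm tot}^2$. See [7, 8] for later worst-case results on single-qubit measurements. Yanay and Tahan also asked what can be done when all qubits share one drive line. Their protocol tells the qubits apart by their rotation frequencies, and they estimate that it needs pulses of length $6^N$ for tomography and $3^N$ for purity. For identical qubits, rotations alone cannot work: they reveal only $O(N^22^N)$ of the $4^N$ parameters of the state [9].

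Interactions offer a way around this. Global dynamics can implement randomized measurements if fresh ancillas are supplied [10]. Without ancillas, a random drive on a controllable system eventually produces random unitaries [11], which has been used for tomography [12]. The controllability of globally driven simulators is studied in [13]. But controllability does not bound the convergence time, which could be exponential in $N$. The standard polynomial bounds use independent randomness at different sites [14, 15].

Here, we prove a polynomial bound when the only randomness is one waveform, felt equally by every qubit. The coupling is never switched off, the drive amplitude is fixed, and there are no ancillas. We then show that the resulting measurements attain the optimal single-copy rates. To our knowledge, neither statement was known for a homogeneous, globally driven lattice.

The main difficulty is that symmetry-related regions always receive the same gates. We treat the mirror images of a boundary segment as extra replicas, and show that the dynamics eliminates every permutation of these replicas that does not extend to a symmetry of the lattices. The argument borrows the global-pulse addressing of Raussendorf and of Fitzsimons and Twamley [16], the comparison method for random walks [17], the gap of local random circuits [14], and the near orthogonality of permutation operators [18].

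Section II defines the protocol and states the results. Section III constructs the pulse sequences used in the proof, and Sec. IV bounds the convergence time. Tomography is treated in Sec. V and purity in Sec. VI.

## II. Characterization via a Random Global Drive

Place $N=L_1L_2$ qubits at the sites $(r,c)$, $1\le r\le L_1$, $1\le c\le L_2$, of a rectangle with open boundaries. We take $L_1\le L_2$, so that $L_1=1$ is a chain, and write $d=2^N$. The undriven Hamiltonian is

$$H_0=\sum_{\langle q,q'\rangle}\big(J_xX_qX_{q'}+J_yY_qY_{q'}+J_zZ_qZ_{q'}\big)+\sum_q\nu_qZ_q. \tag{1}$$

We assume that

$$J_x,J_y,J_z\ \text{are not all equal},\qquad J_x+J_y+J_z\neq0. \tag{2}$$

This covers hard-core bosons ($J_x=J_y\ne0$, $J_z=0$) and the Ising model.

Let $G$ be the symmetry group of the rectangle, acting on sites. It has order 2 for a chain, 8 for a square, and 4 otherwise. We assume $\nu_{gq}=\nu_q$ for $g\in G$, and $|\nu_q|\le\nu_{\max}$. Identical qubits have constant $\nu_q$.

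Write $S_x=\sum_qX_q$ and $S_y=\sum_qY_q$, and fix a drive amplitude $\Omega>0$. A *random waveform* consists of $t$ independent segments. In each, the Hamiltonian is chosen uniformly from

$$H_0,\qquad H_1=H_0+\Omega S_x,\qquad H_2=H_0+\Omega S_y,$$

and acts for a time drawn uniformly from $[0,1]$. Call the resulting unitary $U$. One measurement applies $U$ to a fresh copy of the state $\rho$ and reads every qubit along $Z$. We use $N_{\rm U}$ waveforms and $N_{\rm M}$ measurements for each, so $N_{\rm tot}=N_{\rm U}N_{\rm M}$.

Throughout, the couplings, $\Omega$ and $\nu_{\max}$ are fixed, and $N$ exceeds a threshold that depends only on them. The letter $C$ denotes absolute constants that may change from line to line.

Let $W_k=G\wr S_k$ be the group that permutes $k$ copies of the lattice and applies an element of $G$ to each. For $w\in W_k$, let $T_w$ be the corresponding permutation of the $kN$ qubits. It commutes with $U^{\otimes k}$. Let $\mathcal P_k$ be the orthogonal projector onto $\operatorname{span}\{T_w\}$ in the Hilbert–Schmidt inner product, and define

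$$\mathcal E_k(v)=\mathbb E\;U^{\dagger\otimes k}\,v\,U^{\otimes k}.$$

**Theorem 1.** Under the assumptions above, there is an absolute constant $\alpha$ such that, for $1\le k\le2^{L_2/\alpha}$,

$$\|\mathcal E_k-\mathcal P_k\|_{2\to2}\le\exp\!\big[-t/(kN)^\alpha\big].$$

It follows that $\mathcal P_k$ is also the Haar average over all unitaries commuting with $G$. Thus the waveforms form an approximate $k$-design for that group.

For a square, let $R$ be the quarter turn and $\mathcal K=\operatorname{span}\{T_R-T_R^\dagger\}$. For any other rectangle, let $\mathcal K=\{0\}$. Denote by $\rho_{\rm vis}$ the orthogonal projection of $\rho$ onto $\mathcal K^\perp$, and by $\|\cdot\|_F$ the Frobenius norm.

**Theorem 2.** Under the same assumptions, let $t\ge N^{\alpha+2}$. There are estimators with the following properties for every state $\rho$.

**(a) Tomography.** With $N_{\rm M}=1$, an unbiased estimator of $\rho_{\rm vis}$ satisfies

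$$\Delta_{\rm tom}^2\equiv\mathbb E\|\rho_{\rm est}-\rho_{\rm vis}\|_F^2\le(1+o(1))\frac{4^N}{N_{\rm tot}}.$$

Unless the lattice is a square, $\rho_{\rm vis}=\rho$. On a square, $\|\rho-\rho_{\rm vis}\|_F^2\le3\cdot2^{-N}$, and the missing component has no effect on the outcome probabilities of any global waveform.

**(b) Observables.** For every Hermitian $A$, one measurement with a random waveform gives an estimate of $\operatorname{Tr}A\rho$ with variance $O(\|A\|_F^2)$ and bias $O(2^{-N/2}\|A\|_F)$.

**(c) Purity.** With $N_{\rm U}=1$ and $N_{\rm tot}\ge2$, an estimator of $\mu=\operatorname{Tr}\rho^2$ that only counts repeated outcomes satisfies

$$(\Delta\mu)^2\equiv\mathbb E(\mu_{\rm est}-\mu)^2=O\!\left(\frac{2^N}{N_{\rm tot}^2}+2^{-N/3}\right).$$

## III. Addressing with Uniform Pulses

The sequences in this section are used only in the proof. The experiment never has to run them.

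Let $K=\sum_{\langle q,q'\rangle}Z_qZ_{q'}$. A *letter* is a uniform rotation $u^{\otimes N}$ with $u\in U(2)$, or an Ising evolution $e^{i\theta K}$. Since $K$ has integer spectrum, we may take $\theta\in[0,2\pi]$. A *word* is a product of letters, and its length is the number of factors.

Set $m=\lfloor L_2/2\rfloor-1$ and $M=m-1$, and consider the boundary path

$$Q=\{q_1,\dots,q_M\},\qquad q_l=(1,l+1).$$

Its images $gQ$, $g\in G$, are pairwise disjoint. The edges between the orbits $Gq_l$ and $Gq_{l+1}$ are exactly the pairs $(gq_l,gq_{l+1})$.

An *anchored word* is a product of letters and operators $Z_q$, $q\in Q$, that becomes the identity when the factors $Z_q$ are deleted.

**Lemma 1.** For any $l<M$ and any two-qubit unitary $V$, the operator that applies $V$ to every pair $(gq_l,gq_{l+1})$, $g\in G$, equals a word of length at most $N^C$, up to a phase.

**Lemma 2.** For every site $x$, both $X_x$ and $Z_x$ equal anchored words of length at most $N^C$, up to a phase.

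### A. Patterns

Identify a set of sites with a vector $u\in\mathbb F_2^N$, and write $Z^u=\prod_{q\in u}Z_q$. We say that the *pattern* $u$ has length $\ell$ if $Z^u$ is, up to a phase, a word of length at most $\ell$. Let $\Lambda$ be the lattice Laplacian modulo 2,

$$(\Lambda u)_q=\sum_{q'\sim q}(u_q+u_{q'}).$$

We use three rules.

**Span.** *If some patterns have length $\ell$, every vector in the $\Lambda$-invariant subspace they generate has length $O(N(\ell+N))$.*

Up to a phase, conjugation by $e^{i\pi K/4}$ followed by a uniform Hadamard sends $X^uZ^{u'}$ to $X^{\Lambda u+u'}Z^u$. Starting from $X^u$, after $j$ steps the $X$ part is $p_j(\Lambda)u$, where $p_j$ is a monic polynomial of degree $j$. Multiplying a Pauli string $X^aZ^b$ by its conjugate under the uniform phase gate gives $Z^a$. Hence $p_j(\Lambda)u$ has length $O(\ell+j)$. These vectors, with $j<N$, span the subspace, and each element of it is a sum of at most $N$ of them.

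**Rotation.** *If $u$ has length $\ell$, any single-qubit rotation applied to all the sites of $u$ has length $O(\ell)$.*

Indeed,

$$e^{i\theta S_x/2}\,Z^u\,e^{-i\theta S_x/2}\,Z^u=\prod_{q\in u}e^{i\theta X_q},$$

and conjugation by a uniform rotation changes the axis.

**Intersection.** *If $u$ and $u'$ have length $\ell$, then $u\cap u'$ has length $O(\ell)$.*

With $B=\prod_{q\in u'}e^{i\pi Z_q/4}$, we have $BX^uB^\dagger X^u\propto Z^{u\cap u'}$.

Each rule only multiplies conjugates of its input words. All three therefore hold for anchored words as well.

### B. Proof of Lemma 1

For $j\in\mathbb Z$, define modulo 2

$$f^L_j(r)=\mathbf 1[r\equiv j \bmod L]+\mathbf 1[r\equiv1-j \bmod L],$$

$$F_j(r,c)=f_j^{L_1}(r)+f_j^{L_2}(c).$$

Since $f_j^L(0)=f_j^L(1)$ and $f^L_j(L+1)=f^L_j(L)$, the Laplacian of a path acts on $f_j^L$ as the sum of the two shifts, including at the endpoints. Therefore

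$$\Lambda F_j=F_{j-1}+F_{j+1},\qquad F_0=F_1.$$

The vector $F_1$ is the degree of each site modulo 2, so $Z^{F_1}\propto e^{i\pi K/2}$. By the span rule, every $F_j$ has length $O(N^2)$. So does its complement, because $Z^{\otimes N}$ is a letter.

Call $j\mapsto F_j(r,c)$ the *signature* of the site $(r,c)$. It has period $N$ and is constant on $G$-orbits. The sequence $j\mapsto f_j^L(r)$ determines $\{r,L+1-r\}$. It vanishes if $r=(L+1)/2$, and otherwise has two ones in each period $L$.

We claim that for $2\le c\le m$, only the orbit of $(1,c)$ has the signature of $(1,c)$. If $(r,c')$ has this signature, then

$$f_j^{L_1}(1)+f_j^{L_1}(r)=f_j^{L_2}(c)+f_j^{L_2}(c')\quad\text{for all }j. \tag{3}$$

If $r\in\{1,L_1\}$, the left side vanishes, so $c'\in\{c,L_2+1-c\}$, as claimed.

Otherwise, setting $j=1$ forces $c'\in\{1,L_2\}$. The right side then equals one exactly at $j\equiv0,1,c,1-c \pmod{L_2}$, a set of density $4/L_2$. The left side has density $4/L_1$ or $2/L_1$. This leaves two cases.

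- If $L_2=L_1$, Eq. (3) gives $r\in\{c,L_1+1-c\}$, so $(r,c')$ is in the orbit.
- If $L_2=2L_1$, the left side equals one at $j=L_1$. The right side does not, because $c\le L_1-1$.

This proves the claim. Each orbit $Gq_l$ is thus an intersection of $N$ patterns of length $O(N^2)$. Applying the intersection rule along a balanced binary tree shows that it has length $N^C$. The rotation rule then supplies any single-qubit gate on that orbit.

Finally, let $u=Gq_l$, $u'=Gq_{l+1}$ and $K_u=X^uKX^u$. Then

$$\tfrac14\big(K-K_u-K_{u'}+K_{u+u'}\big)=\sum_{g\in G}Z_{gq_l}Z_{gq_{l+1}}.$$

The four terms commute, so evolution under this operator is a word of length $N^C$. Every two-qubit unitary is a product of a bounded number of single-qubit gates and $ZZ$ evolutions. ∎

### C. Proof of Lemma 2

Call a site $x$ *reached* if its indicator $e_x$ has an anchored word of polynomial length. The sites of $Q$ are reached. We enlarge this set in a bounded number of rounds, so all lengths stay below $N^C$.

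First, if $(1,p-2)$, $(1,p-1)$ and $(1,p)$ are reached and $p<L_2$, then so is $(1,p+1)$. For a chain, use $\Lambda e_{(1,p)}$. For $L_1\ge2$, proceed as follows.

1. Removing reached sites from $\Lambda e_{(1,p-1)}$ gives $e_{(2,p-1)}$.
2. The intersection of $\Lambda e_{(2,p-1)}$ and $\Lambda e_{(1,p)}$ is $\{(1,p-1),(2,p)\}$, which gives $e_{(2,p)}$.
3. Removing reached sites from $\Lambda e_{(1,p)}$ gives $e_{(1,p+1)}$.

The same step works leftward.

At most four such steps lead from $(1,m)$ to $(1,L_2+1-m)$, an endpoint of the mirror image of $Q$ in the first row. Conjugating by the SWAP gates of Lemma 1 moves this site along that image. Each move adds at most $N^C$ to the length, so the whole image is reached. Two more steps reach the two ends of the row.

The first row generates all of $\mathbb F_2^N$ under $\Lambda$, since $\Lambda e_{(r,c)}$ equals $e_{(r+1,c)}$ plus sites in rows up to $r$. One application of the span rule now reaches every site. Conjugation by a uniform Hadamard turns $Z_x$ into $X_x$. ∎

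## IV. Convergence of the Random Drive

In this section $v$ is an operator on $k$ copies of the lattice, and $\|\cdot\|$ is the Hilbert–Schmidt norm, normalized so that unitaries have norm one. In a commutator $[A,v]$, a Hamiltonian $A$ is summed over the $k$ copies. Define

$$\eta(v)=\max_{A\in\{S_x,S_y,K\}}\|[A,v]\|.$$

We have $\|[e^{i\theta A},v]\|\le|\theta|\,\|[A,v]\|$, and every rotation is a product of three rotations about $x$ and $y$. Hence every letter $B$ satisfies

$$\|B^{\otimes k}v-vB^{\otimes k}\|\le C\eta(v). \tag{4}$$

These errors add along a word.

### A. Nearly Invariant Operators

**Proposition 3.** There is an absolute constant $\alpha_0$ such that, for $k\le2^{L_2/\alpha_0}$ and every $v$,

$$\|v-\mathcal P_kv\|\le(kN)^{\alpha_0}\,\eta(v).$$

*Proof.* Subtracting $\mathcal P_kv$ does not change $\eta$. We may therefore assume $\mathcal P_kv=0$ and $\|v\|=1$.

**Step 1: randomizing the path.** For each label $a=(j,g)\in\{1,\dots,k\}\times G$, regard the path $gQ$ in copy $j$ as an $M$-qubit register. There are $n=k|G|$ disjoint registers. By Lemma 1 and Eq. (4), every two-qubit gate $V$ on neighboring qubits of a register satisfies

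$$\|V^{\otimes n}vV^{\dagger\otimes n}-v\|\le N^C\eta(v).$$

We use the gap theorem of Brandão, Harrow and Horodecki [14]. Let $\mathcal B$ be the average of conjugation by $V^{\otimes n}$, where $V$ is a Haar-random gate on a uniformly random edge of an $M$-qubit path. Let $\mathcal H$ be the corresponding Haar average over $U(2^M)$. Their theorem states that

$$\|\mathcal B-\mathcal H\|_{2\to2}\le1-\frac1{CMn^C}.$$

Extend both maps by the identity on the remaining qubits, and put $\bar v=\mathcal Hv$. Since $(1-\mathcal B)v=(1-\mathcal B)(v-\bar v)$, we obtain

$$\|v-\bar v\|\le(kN)^C\eta(v),\qquad \eta(\bar v)\le(kN)^C\eta(v). \tag{5}$$

The second bound uses $\eta(v-\bar v)\le4kN\|v-\bar v\|$. By Schur–Weyl duality,

$$\bar v=\sum_{\pi\in S_n}v_\pi,\qquad v_\pi=P_\pi\otimes B_\pi,$$

where $P_\pi$ permutes the registers and $B_\pi$ acts on all other qubits.

**Step 2: separating the permutations.** Let $|\pi|$ be $n$ minus the number of cycles of $\pi$. The operator $P_\pi$ is a tensor product over the $M$ positions along the path. Each position contributes a factor $2^{-|\pi^{-1}\pi'|}$ to $\langle P_\pi,P_{\pi'}\rangle$.

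Suppose the Pauli strings $\sigma_1,\dots,\sigma_4$ together touch at most four qubits. At least $M-4$ positions are then untouched. Applying Cauchy–Schwarz to the remaining tensor factor gives

$$|\langle\sigma_1v_\pi\sigma_2,\;\sigma_3v_{\pi'}\sigma_4\rangle|\le z^{|\pi^{-1}\pi'|}\,\|v_\pi\|\,\|v_{\pi'}\|,\qquad z=2^{4-M}.$$

For $\alpha_0$ large enough, $n^2z\le1/2$, and so

$$\sum_{\pi\ne1}z^{|\pi|}=\prod_{i=1}^{n-1}(1+iz)-1\le n^2z.$$

This bounds the row sums of the cross terms. Consequently, for any operators of the form $v_\pi=P_\pi\otimes B_\pi$,

$$\tfrac12\sum_\pi\|v_\pi\|^2\le\Big\|\sum_\pi v_\pi\Big\|^2\le2\sum_\pi\|v_\pi\|^2. \tag{6}$$

Likewise, if the $k$-copy Hamiltonian $A$ is a sum of $O(kN)$ Pauli strings of weight at most two with bounded coefficients, then

$$\sum_\pi\|[A,v_\pi]\|^2\le\Big\|\Big[A,\sum_\pi v_\pi\Big]\Big\|^2+(kN)^C\,2^{-M}\sum_\pi\|v_\pi\|^2. \tag{7}$$

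Since $\|\bar v\|\le1$, Eqs. (5)–(7) give

$$\sum_\pi\eta(v_\pi)^2\le(kN)^C\big(\eta(v)^2+2^{-M}\big). \tag{8}$$

**Step 3: extending each permutation to the lattice.** Fix $\pi$. For each label $(j,g)$, let $(j',g')$ be the label that $P_\pi$ matches with it. Writing the copy as a superscript, we have exactly

$$Z^{(j)}_{gq}\,v_\pi=v_\pi\,Z^{(j')}_{g'q}\qquad(q\in Q). \tag{9}$$

Take the anchored word for $\sigma_x\in\{X_x,Z_x\}$ from Lemma 2. Let its letters act on all $k$ copies, and replace each $Z_q$ by $Z^{(j)}_{gq}$. On copies other than $j$, the word is the identity because it is anchored. On copy $j$ it is $\sigma_{gx}$ times a phase, because letters commute with $G$. The phase does not depend on $(j,g)$.

Now move this word through $v_\pi$ one factor at a time, using Eqs. (4) and (9). For every site $x$, we find

$$\big\|\sigma^{(j)}_{gx}v_\pi-v_\pi\sigma^{(j')}_{g'x}\big\|\le N^C\eta(v_\pi). \tag{10}$$

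Each label $(j,g)$ therefore assigns to the qubit $(j,y)$ a partner $(j',g'g^{-1}y)$. There are two cases.

*Some qubit $p$ is assigned two different partners $p'\ne p''$.* Use Eq. (10) for $X_p$ with partner $p'$, and for $Z_p$ with partner $p''$. We have $X_pZ_pX_pZ_p=-1$, whereas $X_{p'}Z_{p''}X_{p'}Z_{p''}=1$. Hence $2\|v_\pi\|\le4N^C\eta(v_\pi)$. In this case set $E_\pi=v_\pi$.

*Every qubit has a unique partner.* Then $j'$ and $g'g^{-1}$ depend only on $j$. Since $\pi$ is a bijection, the partner map belongs to $W_k$. Let $T_w$ be the permutation operator with $\sigma_pT_w=T_w\sigma_{p'}$ for every qubit $p$ and its partner $p'$. It acts as $P_\pi$ on the registers.

By Eq. (10), the commutator of $v_\pi T_w^\dagger$ with any Pauli string has norm at most $(kN)^C\eta(v_\pi)$. Averaging conjugation over all Pauli strings projects onto multiples of the identity. So there is a scalar $b$ such that $E_\pi=v_\pi-bT_w$ has norm at most $(kN)^C\eta(v_\pi)$.

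In both cases $E_\pi$ has the form $P_\pi\otimes B$, and $\bar v-\sum_\pi E_\pi\in\operatorname{span}\{T_w\}$. Equations (5), (6) and (8) now imply

$$1=\|v-\mathcal P_kv\|\le\|v-\bar v\|+\Big\|\sum_\pi E_\pi\Big\|\le(kN)^C\big(\eta(v)+2^{-M/2}\big).$$

We have $M\ge L_2/2-3$ and $N\le L_2^2$. For $\alpha_0$ large enough, the last term therefore contributes at most $1/2$, which proves the claim. ∎

### B. Proof of Theorem 1

Let $\eta'(v)=\max_{i\in\{0,1,2\}}\|[H_i,v]\|$. We first show that

$$\eta(v)=O(kN)\,\eta'(v). \tag{11}$$

For $S_x$ and $S_y$, take differences of the $H_i$. It follows that conjugation by any uniform rotation $B$ moves $v$ by $O(\eta'(v))$. The $k$-copy Hamiltonian $H_0$ has operator norm $O(kN)$, so

$$\|[BH_0B^\dagger,v]\|=O(kN)\,\eta'(v).$$

Averaging $H_0$ with its conjugate under $X^{\otimes N}$ removes the detunings. Uniform rotations can then permute $(J_x,J_y,J_z)$ arbitrarily, and by Eq. (2) these permutations span $\mathbb R^3$. Thus $K$ is a fixed real linear combination of conjugates of $H_0$, which proves Eq. (11).

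One segment acts on $v$ by the average of $e^{i\tau\operatorname{ad}H_i}$ over $i$ and $\tau$. For real $\lambda$,

$$|\mathbb E_\tau e^{i\tau\lambda}|^2\le1-\min(\lambda^2,1)/C,$$

and the eigenvalues of $\operatorname{ad}H_i$ are $O(kN)$. By convexity, one segment reduces $\|v\|^2$ by at least $\eta'(v)^2/O(k^2N^2)$.

If $\mathcal P_kv=0$, Proposition 3 and Eq. (11) show that this reduction is at least $(kN)^{-C}\|v\|^2$. Each segment fixes $\operatorname{span}\{T_w\}$ and preserves its orthogonal complement. Iterating over $t$ independent segments proves the theorem. ∎

### C. Lattices without Symmetry

A static detuning of one qubit of $Q$ is enough to obtain ordinary unitary designs.

**Corollary 4.** Replace the symmetry assumption on the detunings by the condition that $\max_q|\nu_q-\nu_{gq}|\ge1/N$ for every $g\neq1$ in $G$. Then Theorem 1 holds with $W_k$ replaced by the copy permutations $S_k$, for a possibly larger absolute constant $\alpha$.

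*Proof.* Let $\|v\|=1$ and write $\mathcal P_kv=\sum_{w\in W_k}b_wT_w$. Neither Proposition 3 nor Eq. (11) used the symmetry of the detunings, so $\|v-\mathcal P_kv\|\le(kN)^C\eta'(v)$.

The operator $D=\sum_q\nu_qZ_q$ is half the difference between $H_0$ and its conjugate under $X^{\otimes N}$. Hence $\|[D,\mathcal P_kv]\|\le(kN)^C\eta'(v)$. On the other hand, $\|[D,T_w]\|\ge1/N$ for $w\notin S_k$. Distinct $w$ permute the registers differently, so Eqs. (6) and (7) give

$$\sum_{w\notin S_k}|b_w|^2\le(kN)^C\big(\eta'(v)^2+2^{-M}\big).$$

If $v$ is orthogonal to the copy permutations, this forces $\eta'(v)\ge(kN)^{-C}$. The rest of the proof of Theorem 1 is unchanged. ∎

## V. Tomography with a Global Drive

We return to symmetric detunings and unnormalized traces, and prove Theorem 2. Only $k\le4$ is needed. For $t\ge N^{\alpha+2}$, Theorem 1 gives $\|\mathcal E_k-\mathcal P_k\|_{2\to2}\le d^{-20}$, which is negligible in all the bounds below. Write

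$$\Pi_s=U^\dagger|s\rangle\langle s|U,\qquad\beta=2^{-N/3}.$$

### A. Moments of the Measurement

Every nontrivial $w\in W_k$ moves at least $2N/3$ qubits, so $\operatorname{Tr}T_w\le\beta d^k$. The Gram matrix of the $T_w$ is therefore $d^k(I+O(\beta))$. For the same reason, only a fraction $O(\beta)$ of bit strings have a nontrivial stabilizer in $G$.

Let $P$ be the projector onto a set $\mathcal S$ of $k$-tuples of bit strings, and let $n_w$ count the tuples in $\mathcal S$ fixed by $w$. Inverting the Gram matrix gives

$$\mathcal P_k(P)=d^{-k}\sum_w\big(n_w+O(\beta|\mathcal S|)\big)T_w. \tag{12}$$

For $\mathcal S=\{(s,\dots,s)\}$, we have $n_w=d$ if $w\in S_k$, and $n_w\le\beta d$ otherwise. Thus

$$\sum_s\mathcal P_k\big(|s\rangle\langle s|^{\otimes k}\big)=d^{1-k}\Big(\sum_{w\in S_k}T_w+\sum_{w\in W_k}O(\beta)\,T_w\Big). \tag{13}$$

### B. State Tomography

Define the self-adjoint map

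$$\Phi(A)=\mathbb E\sum_s\operatorname{Tr}(\Pi_sA)\,\Pi_s,$$

and let $\Phi_\infty$ be its limit as $t\to\infty$. We bound it separately on $\mathcal G=\operatorname{span}\{T_g:g\in G\}$ and on $\mathcal G^\perp$.

For $A\in\mathcal G^\perp$, Eq. (13) with $k=2$ gives

$$d\,\Phi_\infty(A)=A+\sum_{g,h\in G}O(\beta)\,T_gAT_h. \tag{14}$$

So $\Phi_\infty$ preserves $\mathcal G^\perp$, and hence $\mathcal G$. Its eigenvalues on $\mathcal G^\perp$ are $(1+O(\beta))/d$.

For $A=\sum_gb_gT_g$ and any $U$ commuting with $G$,

$$\operatorname{Tr}(\Pi_sA)=\sum_{g:\,gs=s}b_g. \tag{15}$$

On a square, $R$ and $R^{-1}$ fix the same strings. Hence $\mathcal K$ is invisible to every global waveform, and $\Pi_s\in\mathcal K^\perp$. Also $\|T_R-T_R^\dagger\|_F^2\ge2d(1-\beta)$ and $|\operatorname{Tr}\rho(T_R-T_R^\dagger)|\le2$, which give $\|\rho-\rho_{\rm vis}\|_F^2\le3/d$.

The rest of $\mathcal G$ is visible. A cyclic subgroup $H\le G$ has order at most four, so it fixes at least $2^{N/4}$ strings. At least half of all sites have trivial stabilizer in $G$. Any strictly larger subgroup therefore has at least $N/16$ fewer orbits on sites than $H$. It follows that at least $2^{N/4-1}$ strings have stabilizer exactly $H$. By Eq. (15),

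$$\operatorname{Tr}\big[A^\dagger\Phi_\infty(A)\big]\ge2^{N/4-1}\sum_{H\ \rm cyclic}\Big|\sum_{g\in H}b_g\Big|^2.$$

The inner sums determine $b_1$, the coefficient of each involution, and, on a square, $b_R+b_{R^{-1}}$. Orthogonality to $\mathcal K$ means $b_R=b_{R^{-1}}$. For $A\in\mathcal G\cap\mathcal K^\perp$, the right side is thus at least

$$\frac{2^{N/4}}{C}\sum_g|b_g|^2\ge\frac{\|A\|_F^2}{d}.$$

We conclude that $\Phi\succeq(1-O(\beta))/d$ on $\mathcal K^\perp$. On outcome $s$, record $\Phi^{-1}(\Pi_s)$, with the inverse taken on that space. Its mean is $\Phi^{-1}\Phi(\rho)=\rho_{\rm vis}$, and its Frobenius norm is at most $(1+O(\beta))d$. Averaging $N_{\rm tot}$ independent records proves Theorem 2(a). ∎

The leading constant is optimal. At the maximally mixed state, the Gill–Massar inequality [19] requires $\Delta_{\rm tom}^2\ge(1-o(1))4^N/N_{\rm tot}$ for any unbiased single-copy protocol. On a non-square lattice, Theorem 2(a) also gives trace distance $\epsilon$ from $O(8^N/\epsilon^2)$ measurements. This matches the lower bound for arbitrary adaptive single-copy protocols [20].

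### C. Observables

Let $A_\perp$ be the projection of $A$ onto $\mathcal G^\perp$, and put $A'=\Phi_\infty^{-1}(A_\perp)$. By Eq. (14), $A'\in\mathcal G^\perp$ and $\|A'\|_F\le2d\|A\|_F$. Our estimate is $\operatorname{Tr}(A'\Pi_s)$.

Up to the negligible design error, its mean is $\operatorname{Tr}(A_\perp\rho)$. Since $|\operatorname{Tr}\rho T_g|\le1$, the projection of $\rho$ onto $\mathcal G$ has Frobenius norm $O(d^{-1/2})$. The bias is therefore $O(d^{-1/2}\|A\|_F)$.

By Eq. (13) with $k=3$, the second moment is at most

$$O(d^{-2})\sum_{w\in W_3}\big|\operatorname{Tr}\,T_w(\rho\otimes A'\otimes A')\big|,$$

again up to the design error. Each trace factorizes over the cycles in which $w$ permutes the copies. It vanishes if some cycle contains only a single $A'$, because $\operatorname{Tr}T_gA'=0$. Otherwise it is at most $\|A'\|_F^2$ in magnitude. This proves Theorem 2(b). ∎

As in [5], a median of means now estimates the fidelities with $m'$ pure states from $O(\log(2m')/\epsilon^2)$ measurements, for any accuracy $\epsilon\ge C2^{-N/2}$.

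## VI. Purity with a Global Drive

Draw one waveform and repeat it, obtaining outcomes $s_1,\dots,s_{N_{\rm tot}}$. We use the collision estimator familiar from Haar-random measurements [3, 21],

$$\mu_{\rm est}=d\binom{N_{\rm tot}}2^{-1}\sum_{i<j}\mathbf 1[s_i=s_j]\;-\;1.$$

Let $p_s=\operatorname{Tr}\Pi_s\rho$ and $Y=d\sum_sp_s^2$, so that $\mathbb E[\mu_{\rm est}\mid U]=Y-1$. Since $|\operatorname{Tr}T_w\rho^{\otimes k}|\le1$, Eq. (13) gives

$$\mathbb EY=1+\mu+O(\beta),\qquad\mathbb E\sum_sp_s^3=O(d^{-2}).$$

To control the dependence on the waveform, apply Eq. (12) to the $d^2$ tuples $(s,s,s',s')$. The four elements of $S_2\times S_2$ fix all of them. Any other $w$ fixes a tuple only if $s'\in Gs$, or if $s$ or $s'$ has a nontrivial stabilizer. For such $w$ we have $n_w=O(\beta d^2)$. Hence $\mathbb EY^2=(1+\mu)^2+O(\beta)$, and

$$\mathbb E(Y-1-\mu)^2=O(\beta). \tag{16}$$

For fixed $U$, two collision indicators are independent unless they share an outcome. Therefore

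$$\operatorname{Var}(\mu_{\rm est}\mid U)\le d^2\left(\frac{4\sum_sp_s^3}{N_{\rm tot}}+\frac{2\sum_sp_s^2}{N_{\rm tot}(N_{\rm tot}-1)}\right).$$

The expectation of this bound is $O(1/N_{\rm tot}+d/N_{\rm tot}^2)$. Adding Eq. (16) and using $2/N_{\rm tot}\le d/N_{\rm tot}^2+1/d$ proves Theorem 2(c). ∎

Thus $O(2^{N/2}/\epsilon)$ measurements give additive error $\epsilon$ with constant probability, whenever $\epsilon\ge C2^{-N/6}$. At small constant error, every single-copy protocol needs $\Omega(2^{N/2})$ measurements, even if it is adaptive [22].

## VII. Discussion

On a rectangular lattice, the native coupling, one drive line and site-resolved readout suffice to match the sample efficiency of Haar-random measurements in the tasks above. Compared with the limited-control protocol of [6], the pulse length falls from exponential to polynomial, and the qubits need not be distinguishable. The base of the measurement count falls from $5$ to $4$ for tomography, and from $\sqrt7$ to $\sqrt2$ for purity. The purity estimator does not even require knowledge of the unitary that was applied.

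The result has several limitations. The exponent $\alpha$ produced by the proof is large, and we have not modeled decoherence. The estimators in Theorem 2(a) and (b) require classical simulation of $U$. Theorem 2(c) concerns the purity of the whole driven lattice, and gives no subsystem-size scaling for the purity of a part of it.

Some anisotropy is necessary for Theorem 1, since an isotropic coupling with uniform detuning conserves the total spin. The trace condition in Eq. (2) is used only to derive Eq. (11). It remains open to find the optimal convergence time, and to treat rings and tori, where no boundary is available to seed the patterns of Sec. III.

## References

[1] Y. Yanay, J. Braumüller, S. Gustavsson, W. D. Oliver, and C. Tahan, npj Quantum Inf. **6**, 58 (2020).

[2] H. Bernien *et al.*, Nature **551**, 579 (2017).

[3] S. J. van Enk and C. W. J. Beenakker, Phys. Rev. Lett. **108**, 110503 (2012).

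[4] A. Elben, B. Vermersch, M. Dalmonte, J. I. Cirac, and P. Zoller, Phys. Rev. Lett. **120**, 050406 (2018); T. Brydges *et al.*, Science **364**, 260 (2019).

[5] H.-Y. Huang, R. Kueng, and J. Preskill, Nat. Phys. **16**, 1050 (2020).

[6] Y. Yanay and C. Tahan, arXiv:2101.05860.

[7] J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu, arXiv:2507.22001.

[8] Z. Huang, K. Wang, and P. Xu, arXiv:2605.14256.

[9] L. Mao, Y. Wang, Y. Gu, and C. Li, arXiv:2508.09259; K. Van Kirk, J. Cotler, H.-Y. Huang, and M. D. Lukin, arXiv:2212.06084.

[10] M. C. Tran, D. K. Mark, W. W. Ho, and S. Choi, Phys. Rev. X **13**, 011049 (2023); M. McGinley and M. Fava, Phys. Rev. Lett. **131**, 160601 (2023).

[11] L. Banchi, D. Burgarth, and M. J. Kastoryano, Phys. Rev. X **7**, 041015 (2017).

[12] P. Yang, M. Yu, R. Betzholz, C. Arenz, and J. Cai, Phys. Rev. Lett. **124**, 010405 (2020); J. Wang *et al.*, arXiv:2302.07439.

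[13] H.-Y. Hu *et al.*, arXiv:2508.19075.

[14] F. G. S. L. Brandão, A. W. Harrow, and M. Horodecki, Commun. Math. Phys. **346**, 397 (2016).

[15] E. Onorati *et al.*, Commun. Math. Phys. **355**, 905 (2017); Y. Nakata, C. Hirche, M. Koashi, and A. Winter, Phys. Rev. X **7**, 021006 (2017).

[16] R. Raussendorf, Phys. Rev. A **72**, 052301 (2005); J. Fitzsimons and J. Twamley, Phys. Rev. Lett. **97**, 090502 (2006).

[17] P. Diaconis and L. Saloff-Coste, Ann. Probab. **21**, 2131 (1993).

[18] A. W. Harrow, Lett. Math. Phys. **114**, 1 (2024).

[19] R. D. Gill and S. Massar, Phys. Rev. A **61**, 042312 (2000).

[20] S. Chen, B. Huang, J. Li, A. Liu, and M. Sellke, "When does adaptivity help for quantum state learning?", FOCS 2023.

[21] A. Anshu, Z. Landau, and Y. Liu, "Distributed quantum inner product estimation," STOC 2022; Z. Li, D. Chen, D. Qin, Y. Yang, and Y. Zhou, arXiv:2605.09958; J. Lee and C. Wadhwa, arXiv:2609.40248.

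[22] S. Chen, J. Cotler, H.-Y. Huang, and J. Li, "Exponential separations between learning with and without quantum memory," FOCS 2021.
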